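\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Number of Univariate Draws Needed to Approximate Multivariate Tempered Stable Distributions with Exponential Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many independent one-sided tempered stable variables must be combined linearly to approximate a tempered $\alpha$-stable distribution on $\mathbb R^d$, $d\ge2$, to within $\epsilon$ in total variation. For constant tempering and a spectral measure that is not singular, the number has exact order $(\log(1/\epsilon))^{(d-1)(1+1/\alpha)}$ as $\epsilon\to0$, and arbitrary independent real summands do no better. For a Rosi\'nski measure that has bounded support and is not singular, the exponent is larger by exactly one. In the plane, for constant tempering and a positive spectral density, we find the exact constant and the limiting distribution of the optimal directions.
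\end{abstract}

\section{Introduction}

Tempered stable (TS) distributions, in the sense of \cite{Ros}, arise by damping the large jumps of an $\alpha$-stable distribution. The one-sided, exponentially tempered members of this class can be simulated exactly: see \cite{Dev} for $\alpha<1$ and the recent paper of \cite{Gra26} for $\alpha\in[1,2)$. The last section of that paper proposes to reach multivariate TS distributions through linear combinations
\begin{equation}\label{eq: comb}
b+a_1X_1+\cdots+a_kX_k,
\end{equation}
where $b,a_1,\dots,a_k\in\mathbb R^d$ and the $X_j$ are independent, fully right-skewed TS random variables. Such combinations are weakly dense by Theorem 4.18 in \cite{Gra16}, and they underlie the discretization method of \cite{XG22,XG24}. A scheme with random directions is given in \cite{BK}, and the corresponding discretization of stable distributions is studied in \cite{BNR} and \cite{DN}. Each observation from \eqref{eq: comb} costs $k$ univariate draws, so it matters how large $k$ has to be. For TS distributions, we know of no earlier lower bound on $k$, and of no upper bound that is polylogarithmic in the accuracy.

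Here we determine how far this method can be taken. Fix $\alpha\in(0,2)$, $d\ge2$, and a full-dimensional proper TS distribution whose Rosi\'nski measure has bounded support. Let $k(\epsilon)$ be the least $k$ for which some choice of \eqref{eq: comb} is within $\epsilon$ of it in total variation, and let $N=\log(1/\epsilon)$. We prove the following as $\epsilon\to0$.
\begin{enumerate}
\item If the tempering is constant and the spectral measure is not singular, then $k(\epsilon)$ has exact order $N^{(d-1)(1+1/\alpha)}$. The lower bound continues to hold when the $X_j$ are arbitrary independent real random variables and a Gaussian vector is added for free.
\item If the Rosi\'nski measure is not singular, then $k(\epsilon)$ has exact order $N^{1+(d-1)(1+1/\alpha)}$.
\item If $d=2$, the tempering is constant, and the spectral measure has a positive density, then $k(\epsilon)/N^{1+1/\alpha}$ converges to an explicit constant. Moreover, the directions used by any asymptotically optimal scheme have an explicit limiting distribution.
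\end{enumerate}
The lower bounds hold for each individual distribution satisfying these assumptions. The exponent $1+1/\alpha$ has a simple heuristic explanation. A jump of length $L$ has probability about $e^{-cL}$, and the remaining jumps damp frequency $R$ by about $e^{-cR^\alpha}$. Thus, at accuracy $e^{-N}$, jumps of length $N$ are seen with resolution $N^{-1/\alpha}$, which reveals their directions to within $N^{-1-1/\alpha}$.

Several of our tools come from elsewhere. Local moment matching is used for Gaussian mixtures by \cite{Zha} and by \cite{MWY}, who find the sharp number of components in that problem. Squaring polynomials that vanish at the nodes is the classical way to bound the size of a cubature formula, see \cite{Str}. The link between finitely many directions and bandwidth goes back to work of \cite{Log} on tomography. Improving a quadrature rule by an analytic change of variables is an idea that we take from \cite{HT}.

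The first two results are stated and proved in Section \ref{sec: main}, and the resulting sampler is recorded in Section \ref{sec: alg}. Section \ref{sec: ref} contains the exact asymptotics in the plane. Section \ref{sec: ext} discusses other distances and what remains open.

We use the following notation. We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm, $\|\cdot\|_p$ for the $L^p$ norm, $\omega$ for the uniform probability measure on the unit sphere $\mathbb S^{d-1}$, and $\dtv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. A measure on $\mathbb S^{d-1}$ or $\mathbb R^d$ is {\em not singular} if it has a nonzero absolutely continuous part with respect to $\omega$ or Lebesgue measure, respectively. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the target distribution and on other quantities that are held fixed, but never on $\epsilon$, $k$, or the approximating distribution.

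\section{Main Results}\label{sec: main}

Fix $\alpha\in(0,2)$ and $d\ge2$. Let $\rho$ be a Borel measure on $\mathbb R^d\setminus\{0\}$ with bounded support and $\int|x|^\alpha\rho(\rd x)<\infty$. We write $\TS(\rho)$ for the infinitely divisible distribution with mean zero, no Gaussian part, and L\'evy measure
$$
M_\rho(A)=\int\int_0^\infty 1_A(rx)r^{-1-\alpha}e^{-r}\rd r\,\rho(\rd x).
$$
This is a proper TS distribution, and $\rho$ is its Rosi\'nski measure. Its characteristic function is $\varphi_\rho=e^{\Psi_\rho}$, where
$$
\Psi_\rho(u)=\int\psi(\ip{u}{x})\rho(\rd x),\qquad \psi(t)=\int_0^\infty(e^{itr}-1-itr)r^{-1-\alpha}e^{-r}\rd r .
$$
Explicitly, $\psi(t)=\Gamma(-\alpha)[(1-it)^\alpha-1+i\alpha t]$ if $\alpha\ne1$, and $\psi(t)=(1-it)\log(1-it)+it$ if $\alpha=1$. Thus $\psi$ is analytic off the cut $\{-iy:y\ge1\}$, where it satisfies
\begin{equation}\label{eq: psi}
|\psi(t)|\le C(1+|t|^2)\quad\mbox{and}\quad|\psi^{(p)}(t)|=\Gamma(p-\alpha)|1-it|^{\alpha-p},\ \ p\ge2.
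\end{equation}
Set $\kappa=\int_0^\infty(1-\cos r)r^{-1-\alpha}\rd r$. For real $t\neq0$ we have $-\mathrm{Re}\,\psi(t)=|t|^\alpha\int_0^\infty(1-\cos r)r^{-1-\alpha}e^{-r/|t|}\rd r$. Together with $\psi''(0)<0$, this gives
\begin{equation}\label{eq: re psi}
c\min\{t^2,|t|^\alpha\}\le-\mathrm{Re}\,\psi(t)\le\kappa|t|^\alpha\quad\mbox{and}\quad-\mathrm{Re}\,\psi(t)\sim\kappa|t|^\alpha\mbox{ as }|t|\to\infty.
\end{equation}

The spectral measure $\sigma$ is the image of $|x|^\alpha\rho(\rd x)$ under $x\mapsto x/|x|$. For $a>0$, we write $\sigma_a$ for the spectral measure of the restriction of $\rho$ to $\{|x|\ge a\}$. Let
$$
B(u)=\kappa\int|\ip{u}{s}|^\alpha\sigma(\rd s)\quad\mbox{and}\quad B_*=\max_{|u|=1}B(u),
$$
so that $|\varphi_\rho(u)|\ge e^{-B_*|u|^\alpha}$. We say that the {\em tempering is constant} if $\rho$ is concentrated on a sphere $\{|x|=\ell\}$. In this case the L\'evy measure is $r^{-1-\alpha}e^{-r/\ell}\rd r\,\sigma(\rd s)$ in polar coordinates.

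Let $\mathcal L_k$ be the set of distributions of \eqref{eq: comb}, where the $X_j$ have index $\alpha$ and otherwise arbitrary parameters. Comparing L\'evy measures shows that $\mathcal L_k$ consists of the shifts of those $\TS(\rho')$ for which $\rho'$ is concentrated on at most $k$ points. Let $\mathcal I_k$ be the larger set of distributions of $Y+a_1X_1+\cdots+a_kX_k$, where $Y$ is a possibly degenerate Gaussian vector, the $X_j$ are arbitrary real random variables, and $Y,X_1,\dots,X_k$ are independent.

From now on, the target is $\mu=\TS(\rho)$, where $\rho$ is as above and is not concentrated on a proper linear subspace. Put $N=\log(1/\epsilon)$ and
$$
k(\epsilon)=\min\{k:\dtv(\mu,\nu)\le\epsilon\mbox{ for some }\nu\in\mathcal L_k\}.
$$
Define $k_*(\epsilon)$ in the same way with $\mathcal I_k$ in place of $\mathcal L_k$. Clearly, $k_*(\epsilon)\le k(\epsilon)$.

\subsection{Results for Constant Tempering}

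\begin{thrm}\label{thrm: const}
The following hold for all sufficiently small $\epsilon$.\\
1. If the tempering is constant, then $k(\epsilon)\le CN^{(d-1)(1+1/\alpha)}$.\\
2. If $\sigma$ is not singular, then $k_*(\epsilon)\ge cN^{(d-1)(1+1/\alpha)}$, whether or not the tempering is constant.
\end{thrm}

The proof uses five lemmas. The first two give the construction.

\begin{lemma}\label{lemma: L2}
Fix $\ell>0$ and $\lambda\in(0,1)$. Suppose that $\rho$ and $\rho'$ are concentrated on $\{|x|\le\ell\}$ and that the eigenvalues of $\int xx^\top\rho(\rd x)$ and $\int xx^\top\rho'(\rd x)$ lie in $[\lambda,1/\lambda]$. The following hold with constants that depend only on $\alpha,d,\ell,\lambda$.\\
1. For $|u|\ge1$, both $|\varphi_\rho(u)|$ and $|\varphi_{\rho'}(u)|$ are at most $e^{-c|u|^\alpha}$.\\
2. If $\|\varphi_\rho-\varphi_{\rho'}\|_2\le e^{-t}$ with $t\ge1$, then $\dtv(\TS(\rho),\TS(\rho'))\le Ct^{d/2}e^{-t}$.
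\end{lemma}

\begin{proof}
For $r\ge1$ and $|y|\le\ell$, \eqref{eq: re psi} gives $-\mathrm{Re}\,\psi(ry)\ge cr^\alpha y^2$. Taking $r=|u|$ and $y=\ip{u}{x}/|u|$ and integrating gives the first part. In particular, both distributions have square integrable densities. Next, $\psi(-iy)\le Cy^2$ for $y\in[-1/2,1/2]$. Hence, under either distribution, $\rE e^{\ip{v}{X}}\le C$ for $|v|\le1/(2\ell)$, and so $\rP(|X|>At)\le Ce^{-t}$ for a suitable constant $A$. On the ball of radius $At$, we bound the $L^1$ distance between the densities by the Cauchy--Schwarz inequality and Plancherel's theorem.
\end{proof}

We will use Richter's theorem, see Theorem 1.24 in \cite{Sch}. It states that, given a measure space and a $D$-dimensional space of integrable real functions on it, some positive combination of at most $D$ point masses assigns the same integral to each of these functions.

\begin{lemma}\label{lemma: upper}
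For small $\epsilon$, we have $k(\epsilon)\le CN^{d+(d-1)/\alpha}$. If the tempering is constant, then $k(\epsilon)\le CN^{d-1+(d-1)/\alpha}$.
\end{lemma}

\begin{proof}
Let $\rho$ be concentrated on $\{|x|\le\ell\}$. Let $n$ be a large integer, $R=n^{1/\alpha}$, and $t_j=(5/4)^j/(2R)$. We divide the ball into cells that are long in the radial direction and thin in the others. For each $j\ge0$ with $t_j<\ell$, partition $\mathbb S^{d-1}$ into at most $C(Rt_{j+1})^{d-1}$ Borel sets $S$ of diameter at most $1/(4Rt_{j+1})$. Each gives a cell $A=\{ts:t_j<t\le t_{j+1},\ s\in S\}$ with base point $x_A=t_js_A$, where $s_A\in S$. We add the central cell $\{0<|x|\le t_0\}$, with base point $0$. Since $d\ge2$, summing a geometric series shows that there are at most $CR^{d-1}$ cells. For $x\in A$ and $|u|\le R$,
\begin{equation}\label{eq: cell}
|\ip{u}{x-x_A}|\le\tfrac12|1-i\ip{u}{x_A}|\quad\mbox{and}\quad|x-x_A|\le|x|.
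\end{equation}
This is clear for the central cell. For the others, write $x-x_A=(t-t_j)s_A+t(s-s_A)$. This gives $|\ip{u}{x-x_A}|\le(|\ip{u}{x_A}|+1)/4$ and $|x-x_A|\le t/5+1/(4R)\le t$.

On each cell, use Richter's theorem to replace $\rho$ by an atomic measure with the same moments of degree at most $n$. On the central cell, where $\rho$ may be infinite, match only the degrees $2,\dots,n$. Let $\rho'$ be the sum of these atomic measures. It has at most $Cn^d$ atoms per cell. If the tempering is constant, we work on the sphere $\{|x|=\ell\}$, where the polynomials of degree at most $n$ span a space of dimension at most $Cn^{d-1}$, and this many atoms per cell suffice. In both cases, $\rho$ and $\rho'$ have the same second moments.

Let $|u|\le R$ and $x\in A$. By \eqref{eq: psi} and \eqref{eq: cell}, the difference between $\psi(\ip{u}{x})$ and the Taylor polynomial of $\psi$ of degree $n$ about $\ip{u}{x_A}$ has modulus at most
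$$
\sum_{p>n}\frac{\Gamma(p-\alpha)}{p!}|1-i\ip{u}{x_A}|^{\alpha-p}|\ip{u}{x-x_A}|^p\le\Gamma(2-\alpha)R^2|x|^2\sum_{p>n}2^{2-p}.
$$
The Taylor polynomial has the same integral over $A$ under $\rho$ and $\rho'$. For the central cell, this uses $\psi(0)=\psi'(0)=0$. Since $\Psi_\rho$ and $\Psi_{\rho'}$ have nonpositive real parts,
$$
|\varphi_\rho(u)-\varphi_{\rho'}(u)|\le|\Psi_\rho(u)-\Psi_{\rho'}(u)|\le CR^22^{-n},\qquad|u|\le R.
$$
Using the first part of Lemma \ref{lemma: L2} for $|u|>R$, we get $\|\varphi_\rho-\varphi_{\rho'}\|_2\le e^{-cn}$ for large $n$. By the second part, it suffices to take $n=\lceil CN\rceil$.
\end{proof}

We turn to the lower bound. Call a real function $G$ on $\mathbb R^d$ an {\em $R$-test function} if $G(y)=O(|y|^3)$ as $y\to0$ and $G(y)=\int e^{i\ip{u}{y}}g(u)\rd u$ for some $g\in L^2$ that vanishes outside $\{|u|\le R\}$. Such functions allow us to pass from distributions to L\'evy measures.

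\begin{lemma}\label{lemma: test}
Let $G$ be an $R$-test function with $R\ge1$. Suppose that $\dtv(\mu,\nu)\le\epsilon$ and $4\epsilon e^{B_*R^\alpha}\le1$. Set $\Delta=C_dR^{d/2}\epsilon e^{B_*R^\alpha}\|G\|_2$, where $C_d$ is a suitable constant that depends only on $d$.\\
1. If $\nu\in\mathcal I_k$ and $G$ vanishes on the lines $\mathbb Ra_1,\dots,\mathbb Ra_k$, then $|\int G\,\rd M_\rho|\le\Delta$.\\
2. If $\nu$ is a shift of $\TS(\rho')$, then $|\int G\,\rd M_\rho-\int G\,\rd M_{\rho'}|\le\Delta$ and $\int\min\{1,|y|^2\}M_{\rho'}(\rd y)\le C$.
\end{lemma}

\begin{proof}
Let $\hat\nu$ be the characteristic function of $\nu$. On the ball $\{|u|\le R\}$ we have $|\hat\nu/\varphi_\rho-1|\le2\epsilon e^{B_*R^\alpha}\le1/2$. Thus $\hat\nu$ has a unique continuous logarithm $\Psi$ on this ball with $\Psi(0)=0$, and $|\Psi-\Psi_\rho|\le4\epsilon e^{B_*R^\alpha}$. Since $\|g\|_1$ is at most a dimensional constant times $R^{d/2}\|G\|_2$, it follows that
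$$
\left|\int\Psi_\rho(u)g(u)\rd u-\int\Psi(u)g(u)\rd u\right|\le\Delta.
$$
The derivatives of $G$ of order at most two vanish at $0$, so $g$ annihilates all polynomials of degree at most two. As $M_\rho$ has a finite second moment, Fubini's theorem gives $\int\Psi_\rho g=\int G\,\rd M_\rho$.

In the first case, no factor of $\hat\nu$ vanishes on the ball. Hence $\Psi(u)$ is a quadratic polynomial plus $\sum_j\psi_j(\ip{u}{a_j})$ for some continuous functions $\psi_j$. The image of the complex measure $g(u)\rd u$ under $u\mapsto\ip{u}{a_j}$ has Fourier transform $t\mapsto G(ta_j)=0$, so it is the zero measure. Therefore $\int\Psi g=0$.

In the second case, $\int\Psi g=\int G\,\rd M_{\rho'}$ as before. Further, $\int(1-\cos\ip{u}{y})M_{\rho'}(\rd y)=-\mathrm{Re}\,\Psi(u)\le B_*+1$ for $|u|\le1$. Averaging over the unit ball gives the last claim.
\end{proof}

Our test functions are built from the Bessel function $J_m$. For integers $m,j$, set
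$$
w_{m,j}(v)=J_m(mv)^2v^{-j}\quad\mbox{and}\quad\Lambda_{m,j}(p)=\int_0^\infty w_{m,j}(v)v^{-1-\alpha}e^{-pv}\rd v,\qquad v,p>0.
$$

\begin{lemma}\label{lemma: Bessel}
Let $H$ be a real homogeneous polynomial of degree $2n$ with $|H|\le1$ on $\mathbb S^{d-1}$. Let $j\ge2d$ be even, $2m\ge2n+j+4$, and $L>0$. Set $G(y)=H(y/|y|)w_{m,j}(|y|/L)$, with $G(0)=0$. The following hold with constants that depend only on $d$.\\
1. We have $w_{m,j}\le2^j$, and $w_{m,j}(v)\le2^{j+2}(e/4)^{2m}v^2$ for $v\le1/2$.\\
2. $G$ is a $(2m/L)$-test function and $\|G\|_2\le C2^jL^{d/2}$.\\
3. $\Lambda_{m,j}$ is bounded, $\Lambda_{m,j}(p)\ge cm^{-2}e^{-p}$, and
\begin{equation}\label{eq: integral}
\int G\,\rd M_\rho=L^{-\alpha}\int H(x/|x|)\Lambda_{m,j}(L/|x|)|x|^\alpha\rho(\rd x).
\end{equation}
Equation \eqref{eq: integral} remains true for any bounded Borel function $H$ on $\mathbb S^{d-1}$.
\end{lemma}

\begin{proof}
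We use the following facts from \cite{Wat}. For $z\ge0$, we have $|J_m(z)|\le\min\{1,(z/2)^m/m!\}$ and $|J_m'(z)|\le1$. Further, $m^{1/3}J_m(m)$ is positive and has a positive limit.

The first fact gives $|J_m(mv)|\le\min\{1,(ev/2)^m\}$. This implies the first part, as well as $w_{m,j}(v)\le2^j\min\{1,v^{-2d}\}$ and $w_{m,j}(v)=O(v^4)$ as $v\to0$. From these we get the bound on $\|G\|_2$, the required behavior of $G$ at $0$, and the boundedness of $\Lambda_{m,j}$. Next,
$$
G(y)=L^jH(y)|y|^{2m-2n-j}\left(|y|^{-m}J_m(m|y|/L)\right)^2,
$$
and $H(y)|y|^{2m-2n-j}$ is a polynomial. The function $|y|^{-m}J_m(|y|)$ is a multiple of the Fourier transform of $(1-|u|^2)^{m-d/2}1_{\{|u|\le1\}}$, see Theorem IV.4.15 in \cite{SW}. Squaring doubles the radius of the support of a Fourier transform, and multiplying by a polynomial does not enlarge it. Since $G\in L^2$, the second part follows.

The other two facts give $J_m(mv)\ge cm^{-1/3}$ for $1-cm^{-4/3}\le v\le1$, which yields the lower bound on $\Lambda_{m,j}$. Finally, \eqref{eq: integral} follows from the substitution $r=Lv/|x|$.
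\end{proof}

\begin{lemma}\label{lemma: poly}
Let $D_n=\binom{n+d-1}{d-1}$. Given at most $k$ lines through the origin, there is a homogeneous polynomial $H$ of degree $2n$, possibly zero, that vanishes on these lines and satisfies $0\le H\le1$ on $\mathbb S^{d-1}$ and $\int(1-H)\rd\omega\le k/D_n$.
\end{lemma}

\begin{proof}
The real homogeneous polynomials of degree $n$ form a rotation invariant subspace $\mathcal H_n$ of $L^2(\omega)$ of dimension $D_n$. The sum of the squares of an orthonormal basis does not depend on the basis. It is therefore constant on the sphere, and equal to $D_n$. Choose a basis whose first $D'\ge D_n-k$ members $P_1,\dots,P_{D'}$ vanish on the lines, and take $H=(P_1^2+\cdots+P_{D'}^2)/D_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: const}]
The first part is contained in Lemma \ref{lemma: upper}. For the second, note that $\sigma_a$ increases to $\sigma$ as $a\downarrow0$, so some $\sigma_a$ is not singular. Thus $\rd\sigma_a\ge h\,\rd\omega$ for a function $h$ with $0\le h\le1$ and $\delta=\int h\,\rd\omega>0$. Define $\xi$ by $\xi(B_*+1/a)=1/2$, and set
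$$
L=\xi N,\quad R=(\xi N)^{1/\alpha},\quad m=\lfloor RL/2\rfloor,\quad n=m-d-2,\quad j=2d.
$$
Suppose that $\nu\in\mathcal I_k$, $\dtv(\mu,\nu)\le\epsilon$, and $k\le\delta D_n/2$. Let $H$ be given by Lemma \ref{lemma: poly} for the lines spanned by the nonzero vectors among $a_1,\dots,a_k$. Then $\int H\,\rd\sigma_a\ge\delta-k/D_n\ge\delta/2$. With $G$ as in Lemma \ref{lemma: Bessel}, that lemma and Lemma \ref{lemma: test} give, for large $N$,
$$
cL^{-\alpha}m^{-2}e^{-L/a}\le\int G\,\rd M_\rho\le C(RL)^{d/2}e^{-N+B_*R^\alpha}.
$$
Since $L/a+B_*R^\alpha=N/2$, this bounds $e^{N/2}$ by a power of $N$, which is impossible for large $N$. Hence $k_*(\epsilon)>\delta D_n/2\ge cN^{(d-1)(1+1/\alpha)}$.
\end{proof}

\subsection{Results for General Tempering}

When $\rho$ is spread out radially, the lengths of the atoms must be resolved along with their directions. This costs exactly one more factor of $N$.

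\begin{thrm}\label{thrm: general}
If $\rho$ is not singular, then, for all sufficiently small $\epsilon$,
$$
cN^{1+(d-1)(1+1/\alpha)}\le k(\epsilon)\le CN^{1+(d-1)(1+1/\alpha)}.
$$
The upper bound also holds when $\rho$ is singular.
\end{thrm}

We need a version of Lemma \ref{lemma: poly} that distinguishes between points on the same ray.

\begin{lemma}\label{lemma: poly2}
Suppose that the restriction of $\rho$ to $\mathcal A=\{a\le|x|\le a'\}$ is not singular, where $0<a<a'$. There are $\delta>0$ and $C$ such that the following holds for all $n$ and all large $q$. Given $k\le\delta(2q+1)D_n/4$ nonzero points, there is a nonnegative function on $\mathbb R^d\setminus\{0\}$ of the form
$$
F(x)=\sum_{l=0}^{2q}H_l(x/|x|)|x|^{-2l}
$$
that vanishes at these points and satisfies $\int_{\mathcal A}F(x)|x|^\alpha\rho(\rd x)\ge\delta/8$. Here each $H_l$ is a homogeneous polynomial of degree $2n$ with $|H_l|\le C^q$ on $\mathbb S^{d-1}$.
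\end{lemma}

\begin{proof}
Let $s=x/|x|$ and $z=|x|^{-2}$. On $\mathcal A$, the variable $z$ ranges over an interval, which we parametrize as $z=z_0+z_1\cos\vartheta$ with $\vartheta\in[0,\pi]$. Let $\lambda$ be the probability measure $\omega(\rd s)\rd\vartheta/\pi$ on $\mathcal A$. It is equivalent to Lebesgue measure on $\mathcal A$, so $|x|^\alpha\rd\rho\ge h\,\rd\lambda$ for some $h$ with $0\le h\le1$ and $\delta=\int h\,\rd\lambda>0$.

Let $V$ be the span of the functions $P(s)z^l$, with $P\in\mathcal H_n$ and $0\le l\le q$. These are defined on all of $\mathbb R^d\setminus\{0\}$, and we give $V$ the inner product of $L^2(\lambda)$. On $\mathcal A$, the sum of the squares of any orthonormal basis of $V$ equals $(2q+1)D_nK_q$, where
$$
K_q=\frac{1+2\sum_{l=1}^q\cos^2(l\vartheta)}{2q+1}.
$$
Note that $K_q\le1$ and that $K_q\to1/2$ for $\vartheta\in(0,\pi)$. The members of $V$ that vanish at the given points form a subspace of codimension at most $k$. Let $F$ be the sum of the squares of an orthonormal basis of this subspace, divided by $(2q+1)D_n$. Then $F\le K_q\le1$ on $\mathcal A$ and $\int(K_q-F)\rd\lambda\le\delta/4$. Hence $\int Fh\,\rd\lambda\ge\int K_qh\,\rd\lambda-\delta/4\ge\delta/8$ for large $q$. Finally, for each $s$, the function $F$ is a polynomial in $z$ of degree at most $2q$ that is bounded by $1$ on a fixed interval. Expanding it in the Chebyshev polynomials of that interval shows that its coefficients are bounded by $C^q$.
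\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: general}]
The upper bound is in Lemma \ref{lemma: upper}. For the lower bound, fix an annulus $\mathcal A$ as in Lemma \ref{lemma: poly2}. Let $q=\lfloor\xi N\rfloor$, where $\xi>0$ is chosen at the end. The constants below do not depend on $\xi$. Set
$$
n=\lfloor q^{1+1/\alpha}\rfloor,\qquad m=n+2q+d+2,\qquad R=2m/q,
$$
and note that $R^\alpha\le Cq$. Thus $4\epsilon e^{B_*R^\alpha}\le1$ when $\xi$ is small and $N$ is large. Suppose that a shift of $\TS(\rho')$ is within $\epsilon$ of $\mu$, where $\rho'$ consists of $k\le\delta(2q+1)D_n/4$ atoms. Let $F$ be given by Lemma \ref{lemma: poly2} for these atoms.

We will express a positive multiple of $F$ in terms of test functions. Let $\chi$ be the convolution of a smooth probability density on $[q,3q/2]$ with $4q$ uniform densities on $[0,1/8]$. It is a smooth probability density supported in $[q,2q]$. The derivative of each uniform density is a signed measure of total variation $16$, so $\|\chi^{(l)}\|_1\le16^l$ for $l\le4q$. Define
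$$
W(x)=\int\Lambda_{m,2d}(L/|x|)\chi(L)\rd L>0.
$$
By Lemma \ref{lemma: Bessel}, $W\ge cm^{-2}e^{-2q/a}$ on $\mathcal A$. Since $F\ge0$ and $F$ vanishes at the atoms of $\rho'$,
\begin{equation}\label{eq: FW}
\int F(x)W(x)|x|^\alpha(\rho-\rho')(\rd x)\ge e^{-Cq}.
\end{equation}
For $0\le l\le2q$, the derivative of $\Lambda_{m,2d+2l}$ of order $2l$ is $\Lambda_{m,2d}$. Integration by parts then gives
$$
|x|^{-2l}W(x)=\int\Lambda_{m,2d+2l}(L/|x|)\chi^{(2l)}(L)\rd L.
$$
Let $G_{l,L}(y)=H_l(y/|y|)w_{m,2d+2l}(|y|/L)$. By \eqref{eq: integral} and Fubini's theorem, the left side of \eqref{eq: FW} equals
$$
\sum_{l=0}^{2q}\int_q^{2q}\chi^{(2l)}(L)L^\alpha\left(\int G_{l,L}\,\rd M_\rho-\int G_{l,L}\,\rd M_{\rho'}\right)\rd L.
$$
By Lemma \ref{lemma: Bessel}, each $G_{l,L}$ is an $R$-test function with $\|G_{l,L}\|_2\le e^{Cq}$. Lemma \ref{lemma: test} now bounds the last display by $\epsilon e^{Cq}$. Comparing with \eqref{eq: FW} gives $N\le C_0q\le C_0\xi N$ for a constant $C_0$, which is false if $\xi<1/C_0$. For such a fixed $\xi$ we conclude that $k(\epsilon)>\delta(2q+1)D_n/4$, and this is of the stated order.
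\end{proof}

\section{Simulation Algorithm}\label{sec: alg}

Algorithm \ref{alg: main} turns the construction into a sampler. We write $\TS_+(\alpha,\ell,\gamma)$ for the fully right-skewed TS distribution with tempering parameter $\ell$ and scale $\gamma$, parametrized as in \cite{Gra26}. An atom of mass $p$ at $x$ contributes $x(Z-\rE Z)$, where $Z\sim\TS_+(\alpha,1,(\kappa p)^{1/\alpha})$. Differentiating the moment generating function gives $\rE Z=p\Gamma(1-\alpha)$ if $\alpha\ne1$ and $\rE Z=-p$ if $\alpha=1$.

\begin{algorithm}[ht]
\caption{Simulation from $\TS(\rho)$ to within $\epsilon$ in total variation}\label{alg: main}
\begin{algorithmic}[1]
\State \textbf{precompute} $\rho'=\sum_{j=1}^kp_j\delta_{x_j}$ as in the proof of Lemma \ref{lemma: upper} or, when it applies, Lemma \ref{lemma: Szego}
\State \textbf{draw} independent $Z_j\sim\TS_+(\alpha,1,(\kappa p_j)^{1/\alpha})$, $j=1,\dots,k$
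\State \textbf{return} $\sum_{j=1}^kx_j(Z_j-\rE Z_j)$
\end{algorithmic}
\end{algorithm}

Step 2 can be performed exactly by the methods of \cite{Dev} and \cite{Gra26}. Our theorems count the draws in this step. They do not address the cost of an individual draw or of Step 1, which is performed only once.

\section{Refinement}\label{sec: ref}

In the plane, we can find the exact constant and say where the atoms should be placed. Let $s_\theta=(\cos\theta,\sin\theta)$, write $|I|$ for the length of an arc $I$, and set
$$
f(\theta)=B(s_{\theta+\pi/2})^{-1/\alpha},\qquad\bar f=\frac1{2\pi}\int_0^{2\pi}f(\theta)\rd\theta,\qquad c_\alpha=\frac{\alpha}{(1+\alpha)^{1+1/\alpha}}.
$$
The function $f$ is continuous, positive, and $\pi$-periodic. Its value at $\theta$ is the reciprocal of the scale of the underlying stable distribution in the direction {\em perpendicular} to $s_\theta$.

\begin{thrm}\label{thrm: plane}
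Let $d=2$ and let $\rho$ be concentrated on $\{|x|=\ell\}$. Assume that the absolutely continuous part of $\sigma$ has an almost everywhere positive density.\\
1. As $\epsilon\to0$,
$$
k(\epsilon)\sim c_\alpha\,\ell\,\bar f\,N^{1+1/\alpha}.
$$
2. Suppose that, for each $\epsilon$, a shift of $\TS(\rho_\epsilon)$ is within $\epsilon$ of $\mu$, where $\rho_\epsilon$ consists of $(1+o(1))k(\epsilon)$ atoms. Then the empirical distribution of the angles of these atoms converges weakly, on the circle, to the distribution with density $f/(2\pi\bar f)$.
\end{thrm}

\begin{remark}
If $\sigma$ is uniform, then $B(u)=(\gamma|u|)^\alpha$ for some $\gamma>0$ and $k(\epsilon)\sim c_\alpha(\ell/\gamma)N^{1+1/\alpha}$. For $\alpha=1$ this is $\ell N^2/(4\gamma)$. In the uniform case we may take $p\equiv1$ in the proof of Lemma \ref{lemma: Szego}, which shows that equal masses at the vertices of a regular polygon are asymptotically optimal.
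\end{remark}

We use two lemmas. The first relies on Szeg\H{o} quadrature, see \cite{JNT}: for any finite measure on the circle with infinite support and any $k\ge1$, there is a positive measure with $k$ atoms that has the same Fourier coefficients of orders $|j|<k$.

\begin{lemma}\label{lemma: Szego}
Under the assumptions of Theorem \ref{thrm: plane}, $\limsup_{\epsilon\to0}k(\epsilon)/N^{1+1/\alpha}\le c_\alpha\ell\bar f$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. By Fej\'er's theorem, there is a trigonometric polynomial $p$ with mean $1$ and $p\ge(1-\eta)f/\bar f$. Let $\Theta$ be the inverse of $\theta\mapsto\int_0^\theta p$. Then $\Theta(\tau)-\tau$ is real analytic and $2\pi$-periodic, so $\Theta$ extends analytically to a horizontal strip. Parametrize the circle by $x=\ell s_{\Theta(\tau)}$, and let $\rho_k$ be a $k$-point Szeg\H{o} quadrature for $\rho$ in the variable $\tau$. Since $\rho_k\to\rho$ weakly, Lemma \ref{lemma: L2} applies uniformly for large $k$.

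For $u=|u|s_\vartheta$, the quantities $\Psi_\rho(u)$ and $\Psi_{\rho_k}(u)$ are integrals of the periodic function
$$
F_u(\tau)=\psi\left(\ell|u|\cos(\Theta(\tau)-\vartheta)\right).
$$
We claim that there is a $u_0$ such that, for $|u|\ge u_0$, the function $F_u$ is analytic on the strip
$$
|\mathrm{Im}\,\tau|\le b(u):=\frac{(1-\eta)^2}{\ell\bar fB(u)^{1/\alpha}}.
$$
Let $\tau=\tau_1+i\tau_2$ be in this strip. As $|u|\to\infty$, we have $\tau_2=O(1/|u|)$ and, uniformly in $\vartheta$ and $\tau_1$,
$$
\cos(\Theta(\tau)-\vartheta)=\cos(\Theta(\tau_1)-\vartheta)-i\tau_2\Theta'(\tau_1)\sin(\Theta(\tau_1)-\vartheta)+O(|u|^{-2}).
$$
The argument of $\psi$ can lie on the cut only if the real part of this expression vanishes. In that case $\Theta(\tau_1)=\vartheta+\pi/2+o(1)$ modulo $\pi$, and so
$$
\Theta'(\tau_1)=\frac{1}{p(\Theta(\tau_1))}\le(1+o(1))\frac{\bar fB(s_\vartheta)^{1/\alpha}}{1-\eta}.
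$$
The argument of $\psi$ then has modulus at most $1-\eta+o(1)<1$, so it is not on the cut. This proves the claim. For $|u|<u_0$, the function $F_u$ is analytic on a fixed closed strip, and we let $b(u)$ be its half-width.

By \eqref{eq: psi} and a shift of contour, the $j$th Fourier coefficient of $F_u$ has modulus at most $C(1+|u|)^2e^{-|j|b(u)}$. Only the coefficients with $|j|\ge k$ contribute to the quadrature error, so
\begin{equation}\label{eq: quad}
|\Psi_\rho(u)-\Psi_{\rho_k}(u)|\le C(1+|u|)^3e^{-kb(u)}.
\end{equation}
Calculus shows that $\min_{y>0}(y^\alpha+A/y)=(A/c_\alpha)^{\alpha/(1+\alpha)}$ for $A>0$. Therefore, for large $k$ and all $u$,
$$
B(u)+kb(u)\ge t:=\left(\frac{(1-\eta)^2k}{c_\alpha\ell\bar f}\right)^{\alpha/(1+\alpha)}.
$$
By Lemma \ref{lemma: L2}, we can choose $R=Ct^{1/\alpha}$ so that the $L^2$ norms of $\varphi_\rho$ and $\varphi_{\rho_k}$ over $\{|u|>R\}$ are at most $e^{-t}$ for large $k$. For $|u|\le R$ we have $kb(u)\ge ck/R\ge ct$, so the right side of \eqref{eq: quad} is at most $1$ for large $k$. Further, $\rho$ is finite, so \eqref{eq: re psi} implies that $|\varphi_\rho(u)|\le Ce^{-(1-\eta)B(u)}$. Hence, for $|u|\le R$,
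$$
|\varphi_\rho(u)-\varphi_{\rho_k}(u)|\le2|\varphi_\rho(u)||\Psi_\rho(u)-\Psi_{\rho_k}(u)|\le CR^3e^{-(1-\eta)t}.
$$
Lemma \ref{lemma: L2} now gives $\dtv(\mu,\TS(\rho_k))\le e^{-(1-\eta)^2t}$ for large $k$. Solving $(1-\eta)^2t\ge N$ for $k$ and letting $\eta\to0$ completes the proof.
\end{proof}

The second lemma is a localized lower bound. It does not assume constant tempering, because we will apply it after a linear change of variables.

\begin{lemma}\label{lemma: local}
Let $d=2$, $a>0$, and let $I$ be an arc with $0<|I|<\pi$. Assume that the absolutely continuous part of $\sigma_a$ has a positive density almost everywhere on $I$. Suppose that $\rho_\epsilon$ has finite support and that a shift of $\TS(\rho_\epsilon)$ is within $\epsilon$ of $\mu$. If $k_I$ is the number of atoms of $\rho_\epsilon$ with direction in $I$, then
$$
\liminf_{\epsilon\to0}\frac{k_I}{N^{1+1/\alpha}}\ge c_\alpha aB_*^{-1/\alpha}\frac{|I|}{2\pi}.
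$$
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$, and let $I'$ be the closed arc with the same center as $I$ and length $(1-\eta)|I|$. Set
$$
L=\frac{(1-\eta)a\alpha N}{1+\alpha},\qquad R=\left(\frac{(1-\eta)N}{(1+\alpha)B_*}\right)^{1/\alpha},
$$
so that
\begin{equation}\label{eq: LR}
L/a+B_*R^\alpha=(1-\eta)N\quad\mbox{and}\quad RL=c_\alpha aB_*^{-1/\alpha}((1-\eta)N)^{1+1/\alpha}.
\end{equation}
Let $m=\lfloor(1-\eta)RL/2\rfloor$, $n=m-4$, and $q=\lfloor\eta RL/4\rfloor$. As $\eta$ is arbitrary, it suffices to show that $k_I>(1-\eta)(n+1)|I'|/\pi$ for small $\epsilon$. Suppose that this fails for arbitrarily small $\epsilon$.

Let $H$ be given by Lemma \ref{lemma: poly} for the lines through these $k_I$ atoms. Since $H$ is even, $I'$ is disjoint from $-I'$, and $D_n=n+1$, we have
$$
\int_{I'}(1-H)\rd\omega\le\frac{k_I}{2(n+1)}\le(1-\eta)\omega(I').
$$
Thus $\int_{I'}H\,\rd\omega\ge\eta\omega(I')$. The density of $\sigma_a$ is bounded below on $I'$ outside of a set of $\omega$-measure at most $\eta\omega(I')/2$. Since $0\le H\le1$, it follows that $\int_{I'}H\,\rd\sigma_a\ge c$.

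Next, we suppress the directions outside of $I$. Let $S$ be the distribution function on $\mathbb R$ whose density is proportional to $(\sin v/v)^{2q}$. Its distributional Fourier transform is supported in $[-2q,2q]$, and $S(0)=1/2$. For fixed $\gamma>0$ we have $S(-\gamma)\le Ce^{-cq}$, because $\sup_{|v|\ge\gamma}|\sin v/v|<1$ and $\int(\sin v/v)^{2q}\rd v\ge c/\sqrt q$. Choose unit vectors $v_1,v_2$ such that $I'=\{s:\ip{v_1}{s}\ge0,\ \ip{v_2}{s}\ge0\}$, and define
$$
G(y)=H(y/|y|)\,w_{m,4}(|y|/L)\,S(\ip{v_1}{y}/L)\,S(\ip{v_2}{y}/L)\ge0.
$$
Supports of Fourier transforms add under multiplication, and $(2m+4q)/L\le R$. Hence, by Lemma \ref{lemma: Bessel}, $G$ is an $R$-test function with $\|G\|_2\le CL$. The last two factors are at least $1/2$ when $y/|y|\in I'$. Applying \eqref{eq: integral} to $H1_{I'}$ therefore gives
$$
\int G\,\rd M_\rho\ge cL^{-\alpha}m^{-2}e^{-L/a}.
$$

The measure $M_{\rho_\epsilon}$ is concentrated on the rays through the atoms of $\rho_\epsilon$, and $G$ vanishes on those rays whose direction is in $I$. By compactness, there is a $\gamma>0$ such that $\min\{\ip{v_1}{s},\ip{v_2}{s}\}\le-2\gamma$ for all unit vectors $s\notin I$. On a ray with such a direction, $G(y)\le16S(-\gamma)$ if $|y|\ge L/2$, while $G(y)\le64(e/4)^{2m}|y|^2/L^2$ if $|y|\le L/2$. So $G(y)\le Ce^{-cRL}\min\{1,|y|^2\}$ on all of the rays. The two bounds in the second part of Lemma \ref{lemma: test} now give
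$$
cL^{-\alpha}m^{-2}e^{-L/a}\le CRLe^{-N+B_*R^\alpha}+Ce^{-cRL}.
$$
By \eqref{eq: LR}, this is false for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: plane}]
Let $\rho_\epsilon$ be any finitely supported measures such that a shift of $\TS(\rho_\epsilon)$ is within $\epsilon$ of $\mu$. We first show that, for every arc $I$,
\begin{equation}\label{eq: arcs}
\liminf_{\epsilon\to0}\frac{k_I}{N^{1+1/\alpha}}\ge\frac{c_\alpha\ell}{2\pi}\int_If(\theta)\rd\theta.
\end{equation}
Fix $\eta\in(0,1)$. For $0<\gamma\le\min f$, let $T_\theta$ be the symmetric matrix with $T_\theta s_\theta=\gamma s_\theta$ and $T_\theta s_{\theta+\pi/2}=f(\theta)s_{\theta+\pi/2}$. We have $B(f(\theta)s_{\theta+\pi/2})=1$, and $B$ is homogeneous and uniformly continuous on bounded sets. Thus we can fix $\gamma$ so small that $B(T_\theta u)\le1+\eta$ for all $\theta$ and all unit vectors $u$.

Apply $T_\theta$ to both the target and its approximations. This preserves total variation distance and replaces each Rosi\'nski measure by its image under $T_\theta$. The new target has $B_*\le1+\eta$, its Rosi\'nski measure is concentrated on $\{|x|\ge\gamma\ell\}$, and the absolutely continuous part of its spectral measure still has an almost everywhere positive density. The directions in a short arc $I$ centered at $\theta$ are mapped onto an arc of length $2\arctan(\gamma^{-1}f(\theta)\tan(|I|/2))$. This is at least $(1-\eta)f(\theta)|I|/\gamma$ once $|I|$ is small enough, uniformly in $\theta$. For such arcs, Lemma \ref{lemma: local} with $a=\gamma\ell$ gives
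$$
\liminf_{\epsilon\to0}\frac{k_I}{N^{1+1/\alpha}}\ge\frac{1-\eta}{(1+\eta)^{1/\alpha}}\,\frac{c_\alpha\ell}{2\pi}f(\theta)|I|.
$$
We obtain \eqref{eq: arcs} by splitting a general arc into disjoint short arcs, summing, and letting first the mesh and then $\eta$ tend to zero.

The first part of the theorem follows from Lemma \ref{lemma: Szego} and \eqref{eq: arcs} with $I$ equal to the whole circle. Under the assumptions of the second part, \eqref{eq: arcs} says that the empirical measure of each arc $I$ has lower limit at least $\int_If/(2\pi\bar f)$. Every open subset of the circle is a countable disjoint union of arcs, so the portmanteau theorem gives the result.
\end{proof}

\section{Extensions and Conclusions}\label{sec: ext}

When the Rosi\'nski measure has bounded support, polylogarithmically many exact univariate draws suffice to approximate a full-dimensional proper TS distribution. Under the nonsingularity assumptions of Theorems \ref{thrm: const} and \ref{thrm: general}, no choice of directions, weights, or tempering parameters can lower the exponents that we found.

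The lower bounds are not specific to total variation. That distance enters their proofs only in Lemma \ref{lemma: test}, through the inequality $|\hat\nu-\varphi_\rho|\le2\epsilon$ on $\{|u|\le R\}$. If the Wasserstein distance of order one is at most $\epsilon$, the same inequality holds with $R\epsilon$ in place of $2\epsilon$. Since $R$ is always bounded by a power of $N$, all of the lower bounds, including the constant in Theorem \ref{thrm: plane}, hold for that distance as well.

Several questions remain open. Our results are asymptotic in $\epsilon$ for a fixed target. We have not tracked how the constants in Theorems \ref{thrm: const} and \ref{thrm: general} depend on $d$, and we have not studied moderate values of $\epsilon$ numerically. Suppose next that there is one tempering parameter $\ell(s)$ for each direction $s$, that $\ell(\cdot)$ is bounded but not constant, and that $\sigma$ is not singular. Then our upper and lower bounds differ by a factor of $N$, and we expect the answer to depend on the smoothness of $\ell(\cdot)$. Finally, we do not know the analogue of Theorem \ref{thrm: plane} for $d\ge3$.

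\end{document}
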